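# A short proof of the oracle inequality for the structured high-dimensional FMR model

Claude

*Autonomous unpublished manuscript*

**Keywords:** Finite mixture of regression model; Oracle inequality; Randomized rounding

## Abstract

Liu, Zhang, Fang, and Ma (2020) gave a finite-sample oracle inequality for structured penalized estimation in the two-component Gaussian finite mixture of regression (FMR) model. Existing proofs of such inequalities rest on empirical process theory. Here a short proof is given, based on one union bound over a lattice and Taylor's formula. It needs no symmetrization, contraction, chaining, or peeling. The setting is that of the original result: a fixed design, bounded parameters, a restricted eigenvalue condition, and the margin inequality that defines a constant in the bound. Two necessary conventions are made explicit, namely that the covariates are normalized and that some true coefficient is nonzero. The original bound is recovered with the same numerical constants, a tuning threshold smaller by a factor $\sqrt{\log n}$, and probability at least $1-1/n$ for every $n\ge3$.

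## 1. Introduction

FMR models describe samples in which the relationship between response and covariates changes across unobserved subpopulations (McLachlan and Peel, 2000). With many covariates, they are usually fitted by penalized likelihood (Khalili and Chen, 2007; Städler et al., 2010). Liu et al. (2020) added to the Lasso a penalty that separates covariates with a common effect from those with subpopulation-specific effects. Their Theorem 1 bounds the Kullback–Leibler (KL) risk of the estimate together with the size of its spurious coefficients. They describe their analysis, which is in an online supplement not used here, as following Städler et al. (2010).

The main difficulty is to control a nonconcave log-likelihood uniformly over a high-dimensional set. Städler et al. (2010) bounded the increments of the centered log-likelihood using entropy estimates and peeling. Van de Geer (2013) removed logarithmic factors under a Lipschitz condition. Her proof combines symmetrization, a deviation inequality for suprema, peeling, and a multivariate contraction theorem obtained from generic chaining. The vector contraction inequality of Maurer (2016) can replace the last ingredient, but leaves the other three in place. For related results, see Meynet (2013) on $\ell_1$ oracle inequalities without eigenvalue conditions, Beyhum and Portier (2022) on single-index losses, and Pham et al. (2026) on sparse Gaussian location mixtures.

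A different technique comes from the minimum description length literature. Barron et al. (2008) and Chatterjee and Barron (2014) put summable weights on a lattice and round an arbitrary parameter to it at random, in the spirit of Maurey's sampling argument (Pisier, 1981). They obtained Bhattacharyya and Rényi risk bounds for $\ell_1$-penalized linear, log-density, and Gaussian graphical models. The lattice and the rounding used below are taken from this work. The comparison of KL and Rényi divergences under a bounded likelihood ratio is also known (Birgé and Massart, 1998; Grünwald and Mehta, 2020).

In this article, we show that these ideas give the whole oracle inequality of Liu et al. (2020) in a few elementary steps. We center the lattice at the true coefficients and apply the rounding to a smoothly truncated log-likelihood ratio. This gives a one-sided likelihood bound that retains three quarters of the KL risk, which is enough for the original constants. The final Lasso calculation is the standard one (Bickel et al., 2009; Städler et al., 2010).

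Section 2 gives the model, the conditions, and the results, and Section 3 contains a brief discussion. The complete proof is in Appendix A. Appendix B examines the conditions and is not needed for that proof.

## 2. Methods

### 2.1. Data, model, and estimation

Let $g$ be the standard normal density. For $u=(u_1,u_2)$ and $\eta=(\rho_1,\rho_2,\mu_1)$, with $\mu_2=1-\mu_1$, write

$$
f_{u,\eta}(y)=\sum_{q=1}^2\mu_q\rho_q\,g(\rho_qy-u_q).
$$

The covariates $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ are fixed, and $\Sigma_n=n^{-1}\sum_i\mathbf x_i\mathbf x_i^T$. The parameter is $\theta=(\phi,\eta)$ with $\phi=(\phi_1,\phi_2)\in\mathbb R^{2p}$. Put $u_i(\phi)=(\mathbf x_i^T\phi_1,\mathbf x_i^T\phi_2)$. The responses $y_i$ are independent with densities $f_i^*=f_{u_i(\phi^*),\eta^*}$, where $\theta^*=(\phi^*,\eta^*)$ is the true value. The log-likelihood and the average excess risk are

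$$
l(\theta)=\frac1n\sum_{i=1}^n\log f_{u_i(\phi),\eta}(y_i),\qquad
\bar\varepsilon(\theta|\theta^*)=\mathbb E\{l(\theta^*)-l(\theta)\}.
$$

For $\lambda_1,\tau>0$ and $\lambda_2\ge0$, the criterion in Theorem 1 of Liu et al. (2020) is

$$
L(\theta)=-l(\theta)+\lambda_1\|\phi\|_1+\lambda_2\sum_{j=1}^p\left[1-e^{-(\phi_{1j}-\phi_{2j})^2/\tau}\right].
$$

With $\Theta$ as in Condition 1 below, we consider any estimate such that

$$
\hat\theta\in\Theta,\qquad L(\hat\theta)\le L(\theta^*).\tag{1}
$$

This includes a minimizer of $L$ over any subset of $\Theta$ that contains $\theta^*$.

### 2.2. Statistical properties

Let $S=\{(q,j):\phi^*_{qj}\ne0\}$ and $s=|S|$. Let $j_1$ be the number of indices $j$ with $\phi^*_{1j}\ne\phi^*_{2j}$. The structured penalty at $\theta^*$ is at most

$$
D=\lambda_2\,j_1\left\{1-\exp\left(-\max_j|\phi^*_{1j}-\phi^*_{2j}|^2/\tau\right)\right\}.
$$

**Condition 1.** *For a constant $K\ge1$, the true value lies in*

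$$
\Theta=\left\{\theta:\ \max_{i,q}|\mathbf x_i^T\phi_q|\le K,\ \max_q|\log\rho_q|\le K,\ 0\le\mu_1\le1\right\},
$$

*and the covariates are normalized so that $\max_j(\Sigma_n)_{jj}\le K^2$.*

**Condition 2.** *For a constant $k\ge1$, the inequality $\|\phi_S\|_2^2\le k^2\sum_q\phi_q^T\Sigma_n\phi_q$ holds whenever $\|\phi_{S^c}\|_1\le6\|\phi_S\|_1$.*

Condition 2 is that of Liu et al. (2020). The set $\Theta$ contains their parameter space, which also requires $-K\le\log\mu_1<0$. The normalization holds for standardized covariates. It is not written in the original statement, but the statement is false without some bound of this kind (Appendix B.2).

The original bound involves the margin constant $c_0$ of Städler et al. (2010, Lemma 1). Under their smoothness, Fisher information, and identifiability conditions, this is a constant such that the squared Euclidean distance between an admissible parameter and the true one, at any design point, is at most $c_0^2$ times their KL divergence. We use only the consequence

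$$
c_0\ge1,\qquad \sum_{q=1}^2(\hat\phi_q-\phi_q^*)^T\Sigma_n(\hat\phi_q-\phi_q^*)\le c_0^2\,\bar\varepsilon(\hat\theta|\theta^*).\tag{2}
$$

The second inequality follows by averaging over the design points. For the first, perturb $u$ alone. By convexity the KL divergence is then at most $\|u-u^*\|_2^2/2$, so $c_0^2\ge2$.

**Theorem 1.** *Assume Conditions 1 and 2, $s\ge1$, and $n\ge3$. There is a constant $c_1$, depending only on $K$, with the following property. Let*

$$
\lambda_0\ge c_1\log n\,\sqrt{\log(p\vee n)/n},\tag{3}
$$

*$T\ge1$, and $\lambda_1\ge2T\lambda_0$. Then, with probability at least $1-n^{-1}$, every $\hat\theta$ and $c_0$ satisfying (1) and (2) obey*

$$
\bar\varepsilon(\hat\theta|\theta^*)+2(\lambda_1-T\lambda_0)\|\hat\phi_{S^c}\|_1\le4(\lambda_1+T\lambda_0)^2c_0^2k^2s+4D.\tag{4}
$$

The choice $\lambda_0=c_1\sqrt{\log^3n\,\log(p\vee n)/n}$ satisfies (3). It gives Theorem 1 of Liu et al. (2020), with $c_3=3$ and without their additional failure probability $c_2\exp\{-\log^2n\log(p\vee n)\}$.

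All the probability in the proof is contained in the next result, which uses neither Condition 2 nor (2).

**Proposition 1.** *Assume Condition 1 and $n\ge3$. There is a constant $c_1$, depending only on $K$, such that if (3) holds, then with probability at least $1-n^{-1}$,*

$$
l(\theta)-l(\theta^*)+\tfrac34\,\bar\varepsilon(\theta|\theta^*)\le\lambda_0\|\phi-\phi^*\|_1+\lambda_0^2\qquad\text{for all }\theta\in\Theta.\tag{5}
$$

**Rationale.** Up to logarithmic factors, a union bound over a lattice of mesh $\delta$ centered at $\phi^*$ costs $\|\phi-\phi^*\|_1/(n\delta)$. Unbiased rounding to this lattice has no first-order effect on the likelihood, and its second-order effect is $\delta\|\phi-\phi^*\|_1$. Both costs are linear in the $\ell_1$ distance, so one mesh $\delta\approx n^{-1/2}$ serves all distances at once. This is why no chaining or peeling is needed.

**Remarks.** (i) For $s=0$, the right side of (4) vanishes, which would assert error-free estimation of the unpenalized parameters. In that case the proof gives (4) with $s$ replaced by 1.

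(ii) Exchanging the component labels does not change the density. A finite $c_0$ therefore presupposes, in general, a labeling convention, both here and in the original theorem. Since $L$ and $\Theta$ are invariant under the exchange, Theorem 1 applies to whichever labeling of $\hat\theta$ satisfies (2). Appendix B.1 proves directly that $c_0$ is finite under explicit separation conditions.

## 3. Discussion

The oracle inequality for the structured FMR estimate has been reduced to an exponential moment bound at a single parameter value and a rounding argument. Two features keep the proof short. First, only a one-sided bound is required, and it may give up part of the risk. Second, the variances and the mixing weight enter only through the logarithm of the size of a grid. They produce no extra term in the Lasso calculation, and the weights need not be bounded away from zero.

The structured penalty is used only through its nonnegativity and its value at $\theta^*$. Theorem 1 thus also holds for the exact penalty $\lambda_2\sum_jI(\phi_{1j}\ne\phi_{2j})$, with $D=\lambda_2j_1$. As a limitation, (3) retains logarithmic factors that van de Geer (2013) avoids under her Lipschitz condition. In addition, the result does not cover local minimizers that violate (1).

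## Appendix A. Proofs

Throughout, $C$ denotes a positive constant that depends only on $K$ and may change between occurrences. Unmarked norms are Euclidean or operator norms. Put $H=[e^{-K},e^K]^2\times[0,1]$, the range of $\eta$.

### A.1. Proof of Proposition 1

**Step 1: truncation.** Let $u\in[-2K,2K]^2$ and $\eta\in H$. Write $f=f_{u,\eta}(y)$, $r_q=\rho_qy-u_q$, and $w_q=\mu_q\rho_qg(r_q)/f\in[0,1]$. Since $f$ lies between its two component densities, $e^{-C(1+y^2)}\le f\le e^K$. Differentiation gives $\|\nabla_\eta f\|\le C(1+y^2)$ and

$$
\partial_{u_q}\log f=w_qr_q,\qquad
\partial_{u_q}\partial_{u_{q'}}\log f=I(q=q')\,w_q(r_q^2-1)-w_qw_{q'}r_qr_{q'}.
$$

Hence

$$
|\log f|+\|\nabla_u\log f\|+\|\nabla_u^2\log f\|\le C(1+y^2),\qquad
\|\nabla_\eta\log f\|\le e^{C(1+y^2)}.\tag{A.1}
$$

Each $|y_i|$ is stochastically dominated by $e^K(K+|N(0,1)|)$. We can therefore choose $M=C\sqrt{\log n}$ such that

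$$
\mathbb E\left[(1+y_i^2)\,I(|y_i|>M)\right]\le1/(2n^2)\qquad\text{for all }i.\tag{A.2}
$$

Fix a smooth function $\chi:\mathbb R^2\to[0,1]$ that equals 1 on $[-K,K]^2$ and vanishes outside $[-2K,2K]^2$. For all $u\in\mathbb R^2$ and $\eta\in H$, define

$$
Z_i(u,\eta)=\chi(u)\,I(|y_i|\le M)\log\frac{f_{u,\eta}(y_i)}{f_i^*(y_i)},\qquad
W_i=Z_i-\tfrac34\,\mathbb EZ_i .
$$

By (A.1) and the product rule, there is a deterministic $B=C\log n\ge1$ such that, everywhere,

$$
|Z_i|\le B,\qquad\|\nabla_u^2W_i\|\le2B,\qquad\|\nabla_\eta W_i\|\le e^B.\tag{A.3}
$$

For $\theta\in\Theta$ we have $\chi(u_i(\phi))=1$. By (A.1) and (A.2), $n^{-1}\sum_i\mathbb EZ_i(u_i(\phi),\eta)$ is then within $C/n$ of $-\bar\varepsilon(\theta|\theta^*)$. Also by (A.2), the event $\max_i|y_i|\le M$ has probability at least $1-1/(2n)$. On this event, for all $\theta\in\Theta$,

$$
l(\theta)-l(\theta^*)+\tfrac34\,\bar\varepsilon(\theta|\theta^*)\le\frac1n\sum_{i=1}^nW_i(u_i(\phi),\eta)+\frac Cn.\tag{A.4}
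$$

**Step 2: an exponential moment.** Fix $i,u,\eta$ and write $Z=Z_i(u,\eta)$. By Jensen's inequality and (A.2),

$$
\mathbb Ee^Z\le\mathbb E\left[\{f_{u,\eta}(y_i)/f_i^*(y_i)\}^{\chi(u)}\right]+\mathbb P(|y_i|>M)\le1+1/n.
$$

For $|z|\le B$,

$$
e^z-1-z=z^2\int_0^1(1-t)e^{tz}\,dt\ge z^2\int_0^{1/B}(1-Bt)^2\,dt=\frac{z^2}{3B}.
$$

It follows that $\mathbb EZ^2\le3B(1/n-\mathbb EZ)$. Set $\alpha=1/(12B)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$
\mathbb Ee^{\alpha Z}\le1+\alpha\,\mathbb EZ+\frac\alpha4\left(\frac1n-\mathbb EZ\right)\le\exp\left(\frac{3\alpha}4\,\mathbb EZ+\frac\alpha{4n}\right).
$$

Thus $\mathbb Ee^{\alpha W_i(u,\eta)}\le e^{\alpha/(4n)}$. By independence, for every fixed $\phi\in\mathbb R^{2p}$ and $\eta\in H$,

$$
\mathbb E\exp\left\{\alpha\sum_{i=1}^nW_i(u_i(\phi),\eta)\right\}\le e^{\alpha/4}<2.\tag{A.5}
$$

**Step 3: a union bound.** Let $H_n\subset H$ be an $(e^{-B}/n)$-net with $\log|H_n|\le C\log n$. Such a net exists because $H$ is a three-dimensional box. Put $\delta=\sqrt{\log(4p+1)/n}$, so that

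$$
\sum_{m\in\mathbb Z^{2p}}e^{-n\delta^2\|m\|_1}=\left(1+\frac1{2p}\right)^{2p}\le e.
$$

For $m\in\mathbb Z^{2p}$ and $\eta'\in H_n$, Markov's inequality and (A.5) give

$$
\mathbb P\left\{\alpha\sum_{i=1}^nW_i(u_i(\phi^*+\delta m),\eta')>n\delta^2\|m\|_1+\log(12n|H_n|)\right\}\le\frac{e^{-n\delta^2\|m\|_1}}{6n|H_n|}.
$$

These probabilities sum to at most $e/(6n)<1/(2n)$. So, with probability at least $1-1/(2n)$,

$$
\frac1n\sum_{i=1}^nW_i(u_i(\phi^*+\delta m),\eta')\le12B\delta^2\|m\|_1+\frac{C\log^2n}n\qquad\text{for all }m\in\mathbb Z^{2p},\ \eta'\in H_n.\tag{A.6}
$$

**Step 4: rounding.** Fix a sample for which (A.4) and (A.6) hold. Such samples have probability at least $1-1/n$. Take any $\theta\in\Theta$, put $\Delta=\phi-\phi^*$, and let $\eta'$ be a point of $H_n$ nearest to $\eta$.

Independently for each $(q,j)$, round $\Delta_{qj}/\delta$ down or up to an integer $m_{qj}$, with probabilities chosen so that its mean is $\Delta_{qj}/\delta$. Write $\mathbb E_m$ for expectation over this rounding only. The two possible values of $m_{qj}$ never have opposite signs. Its variance is at most the distance from $\Delta_{qj}/\delta$ to the nearest integer. Therefore

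$$
\mathbb E_m\|m\|_1=\|\Delta\|_1/\delta,\qquad\operatorname{Var}(m_{qj})\le|\Delta_{qj}|/\delta.
$$

The vector $U_i=u_i(\phi^*+\delta m)$ has mean $u_i(\phi)$. By independence and Condition 1,

$$
\frac1n\sum_{i=1}^n\mathbb E_m\|U_i-u_i(\phi)\|^2=\delta^2\sum_{q,j}(\Sigma_n)_{jj}\operatorname{Var}(m_{qj})\le K^2\delta\|\Delta\|_1.
$$

Expand $W_i(\cdot,\eta')$ about $u_i(\phi)$. The linear term has mean zero, so (A.3) gives

$$
W_i(u_i(\phi),\eta)\le\mathbb E_mW_i(U_i,\eta')+B\,\mathbb E_m\|U_i-u_i(\phi)\|^2+1/n.
$$

Average over $i$, and apply (A.6) to every value of $m$. Together with (A.4), this yields

$$
l(\theta)-l(\theta^*)+\tfrac34\,\bar\varepsilon(\theta|\theta^*)\le(12+K^2)B\delta\,\|\Delta\|_1+\frac{C\log^2n}n.
$$

Finally, $B=C\log n$, and $\log(4p+1)\le3\log(p\vee n)$ for $n\ge3$. Hence (5) follows from (3) when $c_1$ is large enough in terms of $K$. ∎

### A.2. Proof of Theorem 1

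Work on the event of Proposition 1. Put

$$
R=\bar\varepsilon(\hat\theta|\theta^*),\quad a=\|(\hat\phi-\phi^*)_S\|_1,\quad b=\|\hat\phi_{S^c}\|_1,\quad\nu=T\lambda_0,\quad A=(\lambda_1+\nu)c_0k\sqrt s.
$$

The structured penalty is nonnegative at $\hat\theta$ and at most $D$ at $\theta^*$. Also, $\|\hat\phi\|_1-\|\phi^*\|_1\ge b-a$. So (1) implies $l(\hat\theta)-l(\theta^*)\ge\lambda_1(b-a)-D$, and (5) gives

$$
\tfrac34R+(\lambda_1-\nu)b\le(\lambda_1+\nu)a+\lambda_0^2+D.\tag{A.7}
$$

If $b\le6a$, then the Cauchy–Schwarz inequality, Condition 2, and (2) give $a\le c_0k\sqrt{sR}$. Otherwise $a<b/6$. In both cases $a\le b/6+c_0k\sqrt{sR}$. Since $\lambda_1\ge2\nu$, we have $\lambda_1+\nu\le3(\lambda_1-\nu)$, and so

$$
(\lambda_1+\nu)a\le\tfrac12(\lambda_1-\nu)b+A\sqrt R.
$$

Substitute this in (A.7), multiply by 4, and use $4A\sqrt R\le2R+2A^2$ to obtain

$$
R+2(\lambda_1-\nu)b\le2A^2+4\lambda_0^2+4D.
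$$

As $c_0,k,s\ge1$, we have $A\ge3\lambda_0$. The right side is therefore at most $3A^2+4D$, which proves (4). ∎

## Appendix B. On the conditions

### B.1. Finiteness of the margin constant

Write $\psi=(u,\eta)$. The following is a standard compactness argument for identifiable mixtures, included for completeness.

**Proposition 2.** *Let $\mathcal K$ be a compact set of pairs $(\psi,\psi^*)$ of points of $[-K,K]^2\times H$. Suppose that, for every pair, $0<\mu_1^*<1$, $(u_1^*,\rho_1^*)\ne(u_2^*,\rho_2^*)$, and $\psi$ is not $\psi^*$ with its labels exchanged. Then there is a finite $c_0\ge1$ such that $\|\psi-\psi^*\|^2\le c_0^2\,\mathrm{KL}(f_{\psi^*}\|f_\psi)$ on $\mathcal K$.*

**Proof.** Finitely many functions $g(\rho y-u)$ with distinct pairs $(u,\rho)$, $\rho>0$, are linearly independent over the polynomials in $y$. Indeed, as $y\to\infty$, the nonzero term with the smallest $\rho$, and among those the largest $u$, dominates the rest.

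Suppose the claim fails. By Pinsker's inequality, there are pairs in $\mathcal K$ with $\psi_t\ne\psi_t^*$ and

$$
\int|f_{\psi_t}-f_{\psi_t^*}|\,dy\Big/\|\psi_t-\psi_t^*\|\to0.
$$

Along a subsequence, the pairs converge to some $(\psi,\psi^*)\in\mathcal K$, and $(\psi_t-\psi_t^*)/\|\psi_t-\psi_t^*\|$ converges to a unit vector $v$. Fatou's lemma gives $f_\psi=f_{\psi^*}$. Linear independence and the assumptions on $\mathcal K$ then force $\psi=\psi^*$.

The difference quotients now converge pointwise to $v^T\nabla_\psi f_{\psi^*}$, which vanishes identically by Fatou's lemma. In this function, with $r_q=\rho_q^*y-u_q^*$, the coefficient of $g(r_q)$ is

$$
\mu_q^*v_{\rho_q}(1-\rho_q^*yr_q)+\mu_q^*\rho_q^*v_{u_q}r_q+(-1)^{q-1}\rho_q^*v_{\mu_1}.
$$

It must be zero for $q=1,2$. The polynomials multiplying $v_{\rho_q}$, $v_{u_q}$, and $v_{\mu_1}$ have degrees 2, 1, and 0. Hence $v=0$, a contradiction. ∎

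For example, suppose that $\rho_2^*-\rho_1^*\ge\kappa$ and $\kappa\le\mu_1^*\le1-\kappa$ for some $\kappa>0$. Label the estimate so that $\hat\rho_1\le\hat\rho_2$. Then (2) holds with $c_0$ depending only on $K$ and $\kappa$.

### B.2. Necessity of normalizing the covariates

Take $K=1$, $p=n$, and $\mathbf x_i=n^2e_i$, where $e_i$ is the $i$th coordinate vector. Let $\phi_1^*=n^{-2}e_1$, $\phi_2^*=0$, and $\eta^*=(1,2,1/2)$. Use $T=1$, $\lambda_2=0$, and $\lambda_1=2\lambda_0$, with $\lambda_0=c_1\sqrt{\log^4n/n}$ for any fixed $c_1$. Minimize $L$ over $\Theta\cap\{\rho_1\le\rho_2\}$. Apart from the normalization, Conditions 1 and 2 hold with $k=s=1$, and Proposition 2 supplies a $c_0$ independent of $n$.

On $\Theta$ we have $\|\phi\|_1\le2/n$, and the vectors $u_i(\phi)$ range freely over $[-1,1]^2$. Keep $\eta=\eta^*$ and maximize the likelihood over each $u_i$ separately. For $i\ge2$, the gains are independent, identically distributed, and almost surely positive. Thus $l(\hat\theta)-l(\theta^*)$ exceeds a positive constant with probability tending to one.

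If (4) held with probability tending to one, then $\bar\varepsilon(\hat\theta|\theta^*)\to0$ in probability. Proposition 2 would give

$$
\frac1n\sum_{i=1}^n\|u_i(\hat\phi)-u_i(\phi^*)\|^2+\|\hat\eta-\eta^*\|^2\to0
$$

in probability. For $\mu_1\in[1/4,3/4]$ we have $\|\nabla_\psi\log f_\psi(y)\|\le C(1+y^2)$. The Cauchy–Schwarz inequality would then imply $l(\hat\theta)-l(\theta^*)\to0$ in probability, a contradiction.
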